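\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}_n}
\newcommand{\E}{\mathcal{E}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{Optimal Convergence Rate and Time-Delay of Causal Derivative
Estimators without Overshoot}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Causal Derivative Estimators without Overshoot}
\institute{}
\maketitle

\begin{abstract}
A causal derivative estimator is without overshoot if, on every smooth input,
its output stays in the range of the past values of the derivative. The Jacobi
estimators of truncation order $q=0$ have this property. For the $n^{th}$
derivative and a noise bounded by $\delta$, Liu, Gibaru and Perruquetti proved
that their error can be made $\mathcal{O}(\delta^{\frac{1}{n+1}})$ without
time-delay and $\mathcal{O}(\delta^{\frac{2}{n+2}})$ with a time-delay. We show
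that no estimator without overshoot, linear or not, has better rates, even on
polynomials, and we give an exact variational formula for the minimax error in
this class. A weighted least-squares fit of degree $n$ is optimal in the class
if and only if $n\le4$. As $n\to\infty$, the best Jacobi estimator with $q=0$
loses a factor tending to $\pi/e$ in the first rate, and a factor asymptotic to
$2n/(\pi e)^2$ in the second one. We also find the limiting curve of error
against time-delay and, for each higher rate, the sharp order of the error when
a small overshoot is tolerated.
\end{abstract}

\section{Introduction}

Differentiation by integration goes back to Lanczos \cite{Lanczos}. Its causal
version with Jacobi polynomials is due to Mboup, Join and Fliess \cite{MJF}.
Liu, Gibaru and Perruquetti \cite{LGP} proved that the causal Jacobi estimator of
truncation order $q$ recovers the $n^{th}$ derivative of a smooth enough signal
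at the rate $\delta^{\frac{q+1}{n+q+1}}$, where $\delta$ is the noise level. They
also proved that a well chosen time-delay raises this rate to
$\delta^{\frac{q+2}{n+q+2}}$. In \cite{LGP2,LGP} negative Jacobi parameters are
used to shorten the delay.

If nothing but accuracy is asked of an estimator, these exponents are known to be
optimal, and the best constants are those of the Landau--Kolmogorov inequalities
(see \cite{Arestov,Balazard}). Seeber and Haimovich \cite{SH} have recently
obtained the corresponding bounds of every order for causal differentiators that
are exact on noise-free signals.

The estimators with $q=0$ have a further property, which these bounds ignore.
They average $f^{(n)}$ against a probability density, so they never overshoot.
For instance, an increasing position never gives a negative velocity. We ask how
far the results of \cite{LGP} can be improved when this property is kept, exactly
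or approximately. Order barriers for positive linear methods are classical, with
Korovkin \cite{Korovkin} in approximation theory and Godunov \cite{Godunov} for
difference schemes. Here the estimators are arbitrary maps, the data are noisy,
and we look for the sharp constants and the least delay. We know of no earlier
solution of this problem.

Several of our tools have a history. The duality we use is close to that of best
approximation by $n$-convex functions \cite{Brown}. Optimal nodes for difference
formulae were studied by Salzer \cite{Salzer} and by Ash and Jones \cite{AJ}; our
point is to decide when Chebyshev nodes are optimal among all estimators without
overshoot. For large $n$ we combine Bode's relation between gain and phase
\cite{Bode} with an inequality of Bohman \cite{Bohman}. The idea of obtaining
positivity from a high power of an analytic function by the saddle point method
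is taken from work on polynomials with positive coefficients \cite{DA,BE}.

The plan is the following. Section~\ref{s2} gives the minimax error without
overshoot and the cost of a small overshoot. Section~\ref{s3} compares this error
with that of least-squares estimators and computes it for $n\le4$.
Section~\ref{s4} treats large $n$, with a lower bound and a matching
construction. Some numerical values are given in Section~\ref{s5}.

\section{Derivative Estimations without Overshoot}\label{s2}

Let $n\ge1$, and let $f^\delta=f+\varpi$ be known on $(-\infty,x]$, where
$\varpi$ is a Borel function with $|\varpi|\le\delta$. For $u\ge0$ we put
\[
F(u)=(-1)^nf(x-u),\qquad W(u)=(-1)^n\varpi(x-u),\qquad Y=F+W .
\]
Estimating $f^{(n)}$ with time-delay $\tau\ge0$ then means estimating
$F^{(n)}(\tau)$ from $Y$.

\begin{definition}
A causal estimator is any real-valued map $D$ on the locally bounded Borel
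functions on $[0,\infty)$. It is \emph{without overshoot} if
\[
\inf Y^{(n)}\le DY\le\sup Y^{(n)}\qquad\text{for all }Y\in\mathcal{C}^\infty([0,\infty)).
\]
It has \emph{overshoot at most} $\varepsilon>0$ if, for such $Y$ and real $a,b$,
the bounds $a\le Y^{(n)}\le b$ imply
$a-\varepsilon(b-a)\le DY\le b+\varepsilon(b-a)$.
\end{definition}

These conditions concern all smooth inputs, including those in which the
derivative changes abruptly. No linearity or continuity is assumed. For an
integer $p\ge1$ and $M,\delta>0$, the worst-case error is
\begin{equation}\label{err}
\err_p(D,\tau)=\sup\bigl|D(F+W)-F^{(n)}(\tau)\bigr|,
\end{equation}
where $F\in\mathcal{C}^{n+p}$, $|F^{(n+p)}|\le M$ and $|W|\le\delta$. We write
$\E_p(\tau)$ for its infimum over the estimators without overshoot, and
$\E_p^\varepsilon(\tau)$ for its infimum over those with overshoot at most
$\varepsilon$. The estimator may depend on $M$, $\delta$ and $\tau$.
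Proposition~1 of \cite{LGP} concerns $p=q+1$, and Corollary~1 of \cite{LGP}
concerns $p=q+2$.

The substitution $Y\mapsto Y(\ell\,\cdot)/\delta$ reduces the problem to
$M=\delta=1$ and preserves overshoot. Delays and errors are then measured in the
units
\[
\ell=(\delta/M)^{\frac1{n+p}}\qquad\text{and}\qquad
\Delta_p=M^{\frac n{n+p}}\delta^{\frac p{n+p}} .
\]
For $M=\delta=1$, the signals $\pm\sin(u+c)$ can both produce the data $Y=0$.
Hence every estimator satisfies
\begin{equation}\label{trivial}
\err_p(D,\tau)\ge\Delta_p .
\end{equation}

Let $\K$ be the set of probability densities $g$ with compact support in
$[0,\infty)$ such that the distribution $Q_g=(-1)^ng^{(n)}$ is a finite measure
on $\R$. We denote by $\mu(g)$ and $V(g)$ the mean and the variance of $g$, and
by $N(g)$ the total variation of $Q_g$. The estimator $D_gY=\int Y\,dQ_g$ equals
$\int Y^{(n)}g$ for $Y\in\mathcal{C}^n$, so it is without overshoot. The Jacobi
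estimator with $q=0$, window $h$ and parameters $\alpha,\beta>-1$ is $D_g$ with
$g$ proportional to $u^{\beta+n}(h-u)^{\alpha+n}$ on $[0,h]$.

The following lemma says how far a noise can raise the minimum of $F^{(n)}$.

\begin{lemma}\label{dual}
Let $\phi$ be a polynomial bounded below on $[0,\infty)$, and let
\[
v=\inf_{g\in\K}\Bigl\{\int\phi g+\delta N(g)\Bigr\}.
\]
For every $a<v$ there is $W\in\mathcal{C}^\infty([0,\infty))$ with
$|W|\le\delta$ and $\phi+W^{(n)}\ge a$.
\end{lemma}

\begin{proof}
After adding a constant we have $\phi\ge1$. Then $|\phi'|\le C\phi$ on
$[0,\infty)$, so $\phi(u+t)\le e^{Ct}\phi(u)$ for $u,t\ge0$. Let $\mathcal{G}$ be
the cone of nonnegative functions in $\mathcal{C}_c^\infty(0,\infty)$. By
homogeneity, $\int(v-\phi)g\le\delta\|Q_g\|_1$ on $\mathcal{G}$. Hence
\[
P(z)=\inf_{g\in\mathcal{G}}\Bigl\{\delta\|z+Q_g\|_1-\int(v-\phi)g\Bigr\}
\]
satisfies $|P(z)|\le\delta\|z\|_1$, and it is sublinear on $L^1(0,\infty)$. By
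the Hahn--Banach theorem there is $W_0$ with $|W_0|\le\delta$ and
$\int W_0z\le P(z)$ for all $z$. Taking $z=-Q_g$ gives
\begin{equation}\label{hb}
\int W_0Q_g\ge\int(v-\phi)g\qquad(g\in\mathcal{G}).
\end{equation}
Let $\psi$ be a smooth probability density supported in $(0,\eta)$, and put
$W(u)=e^{-C\eta}\int W_0(t)\psi(t-u)\,dt$. This function is smooth and
$|W|\le\delta$. By (\ref{hb}) with $g=\psi(\cdot-u)$, we have
$W^{(n)}(u)\ge e^{-C\eta}v-\phi(u)$. It remains to take $\eta$ small. \qed
\end{proof}

We can now identify the minimax error. Put
\[
A_{n,1}=\inf_{g\in\K}\{\mu(g)+N(g)\},\qquad
A_{n,2}=\inf_{g\in\K}\{\tfrac12V(g)+N(g)\}.
\]

\begin{proposition}\label{minimax}
For all $n\ge1$ and $\tau>0$,
\[
\E_1(0)=\inf_{g\in\K}\{M\mu(g)+\delta N(g)\},\qquad
\E_2(\tau)=\inf_{\substack{g\in\K\\ \mu(g)=\tau}}\{\tfrac M2V(g)+\delta N(g)\}.
\]
In particular $\E_1(0)=A_{n,1}\Delta_1$ and
$\inf_{\tau>0}\E_2(\tau)=A_{n,2}\Delta_2$. These formulae remain true if
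(\ref{err}) is restricted to polynomials $F$ of degree $n+p$ and to smooth noises.
\end{proposition}

\begin{proof}
The upper bounds follow by using $D_g$ and Taylor's formula for $F^{(n)}$, at $0$
in the first case and at $\tau=\mu(g)$ in the second.

For the lower bound with $p=1$, take $\phi(u)=Mu$. For $p=2$, consider
\[
\Psi(t)=\inf\Bigl\{\frac M2\int(u-\tau)^2g+\delta N(g):\ g\in\K,\ \mu(g)=t\Bigr\}.
\]
This function is finite and convex on $(0,\infty)$. So there is $b$ with
$\Psi(t)+b(t-\tau)\ge\Psi(\tau)$ for all $t>0$. Take
$\phi(u)=\frac M2(u-\tau)^2+b(u-\tau)$.

In both cases the number $v$ of Lemma~\ref{dual} is the claimed value. Let
$F^{(n)}=\phi$, so that the quantity to be estimated is $0$. For $a<v$, the lemma
gives a noise with $(F+W)^{(n)}\ge a$ everywhere. Every estimator without
overshoot then returns $D(F+W)\ge a$. \qed
\end{proof}

By (\ref{trivial}) we have $A_{n,p}\ge1$. Thus the two rates of \cite{LGP} for
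$q=0$ cannot be improved without overshoot, however smooth the signal is. The
higher rates are available with any positive overshoot, at the following cost.

\begin{proposition}\label{eps}
Let $0<\varepsilon\le1$. Up to positive factors depending only on $n$ and $p$,
\begin{align*}
\E_p^\varepsilon(0)&\asymp\varepsilon^{-\frac{n(p-1)}{n+p}}\,\Delta_p&&(p\ge1),\\
\inf_{\tau\ge0}\E_p^\varepsilon(\tau)&\asymp\varepsilon^{-\frac{n(p-2)}{2(n+p)}}\,\Delta_p&&(p\ge2).
\end{align*}
\end{proposition}

\begin{proof}
Let $M=\delta=1$. Put $j=1$, $\tau=0$ in the first case and $j=2$ in the second.
Define $h\le L$ by $(h/L)^j=\varepsilon$ and $h^{-n}=\varepsilon L^p$. The claimed
order is $h^{-n}$.

For the lower bound, fix $\psi\in\mathcal{C}_c^\infty(\R)$ equal to $t^n/n!$ on
$[-1,1]$, and let $K=\|\psi^{(n)}\|_\infty$. Let $\phi(t)=t^j/(1+t^j)$ and
$r=(8K+8)^{-1/j}$. By (\ref{trivial}) we may assume $\varepsilon\le r^j$, that
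is, $h\le rL$. Take
\[
F^{(n)}(u)=c\,(rL)^p\phi\Bigl(\frac{u-\tau}{rL}\Bigr),\qquad
W(u)=c'\psi\Bigl(\frac{u-\tau}h\Bigr),\qquad c'=\frac{c\,r^{p-j}}{2K+2},
\]
with $c=c(n,p)>0$ so small that $|F^{(n+p)}|\le1$ and $|W|\le1$. If
$|u-\tau|\le h$, then $F^{(n)}\ge0$ and $W^{(n)}=c'h^{-n}$. Otherwise
\[
F^{(n)}(u)\ge\tfrac c2(rL)^{p-j}h^j=(K+1)c'h^{-n}.
\]
Thus $a\le Y^{(n)}\le b$ with $a=c'h^{-n}$ and $b=c(rL)^p+Ka$. We have
$\varepsilon b=(2K+2)r^ja+\varepsilon Ka\le a/2$. Hence $DY\ge a/2$, whereas
$F^{(n)}(\tau)=0$.

For the upper bound, fix a smooth $g_1\in\K$ with mean $1$ and let
$g_h=g_1(\cdot/h)/h$. If $j=2$, take $\tau=h$. The numbers
$m_k=L^{-k}\int(u-\tau)^kg_h$ vanish for $1\le k<j$, and they are
$\mathcal{O}(\varepsilon)$ for $j\le k<p$. For $1\le k<p$, choose
$\psi_k\in\mathcal{C}_c^\infty(0,1)$ whose $k^{th}$ moment is $1$ and whose other
moments of order less than $p$ vanish. Put
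\[
g(u)=g_h(u)-\sum_{k=1}^{p-1}\frac{m_k}L\,\psi_k\Bigl(\frac{u-\tau}L\Bigr).
\]
Then $\int g=1$ and $\int(u-\tau)^kg=0$ for $1\le k<p$. The error of the
estimator $Y\mapsto(-1)^n\int Yg^{(n)}$ is therefore at most
\[
\int|u-\tau|^p|g|+\|g^{(n)}\|_1\le C(\varepsilon L^p+h^{-n})=2Ch^{-n}.
\]
Its overshoot is at most $\int\max(-g,0)\le C'\varepsilon$, with $C'\ge1$. We
conclude by replacing $\varepsilon$ with $\varepsilon/C'$. \qed
\end{proof}

\section{Optimal Constants by Using Chebyshev Polynomials}\label{s3}

A natural way to improve the Jacobi estimator is to change its weight. Let $w$ be
a finite positive measure whose support is compact in $[0,\infty)$ and has at
least $n+1$ points. The \emph{least-squares estimator} with weight $w$ returns
the $n^{th}$ derivative of the polynomial of degree at most $n$ closest to $Y$ in
$L^2(w)$. This class contains all Jacobi estimators with $q=0$ and all difference
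formulae with $n+1$ nodes. Put
\[
B_{n,1}=\bigl(2^n(n+1)!\bigr)^{\frac1{n+1}},\qquad
B_{n,2}=\frac{\bigl(2^{n+1}(n+2)!\bigr)^{\frac2{n+2}}}{4(n+1)} .
\]

\begin{proposition}\label{cheb}
Let $p\in\{1,2\}$, with $\tau=0$ if $p=1$ and $\tau\ge0$ arbitrary if $p=2$.
\begin{enumerate}
\item[(i)] Every least-squares estimator satisfies
$\err_p(D,\tau)\ge B_{n,p}\Delta_p$. Equality holds, with a suitable $\tau$ if
$p=2$, for a difference formula without overshoot whose nodes are scaled
Chebyshev points.
\item[(ii)] We have $A_{n,p}=B_{n,p}$ for $n\le4$, and $A_{n,p}<B_{n,p}$ for
$n\ge5$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $m=n+p$ and let $T=T_m$ be the Chebyshev polynomial. By scaling we take
$\delta=1$ and $M=T^{(m)}=2^{m-1}m!$. We use the following notation:
\[
\begin{array}{lllll}
p=1:\quad&z=u-1,\quad&I=[-1,\infty),\quad&\phi(z)=M(z+1),\quad&v=M;\\[2pt]
p=2:&z=u-\tau,&I=\R,&\phi(z)=Mz^2/2,&v=M/(4n+4).
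\end{array}
\]
Then $v=B_{n,p}\Delta_p$ and $T^{(n)}=\phi-v$. For probability densities with
compact support in $I$, let $J(g)=\int\phi g+N(g)$. By
Proposition~\ref{minimax}, and by translation if $p=2$, we have
$\inf J=A_{n,p}\Delta_p$. Integration by parts gives
\begin{equation}\label{id}
J(g)-v=\int T\,dQ_g+N(g).
\end{equation}
Hence $J(g)\ge v$ if $g$ is supported in $[-1,1]$.

We recall the Hermite--Genocchi formula (see \cite{deBoor}). For
$y_0<\dots<y_n$, the divided difference $n!\,[y_0,\dots,y_n]Y$ equals
$\int Y^{(n)}g$. Here the B-spline $g$ is the density of $\sum t_ky_k$, with
$(t_k)$ uniform on the standard simplex, and it is positive on $(y_0,y_n)$. Let
$g_*$ be the B-spline with nodes
\[
z_k=\cos\frac{(n+1-k)\pi}m,\qquad0\le k\le n .
\]
The mass of $Q_{g_*}$ at $z_k$ has sign $(-1)^{n-k}=-T(z_k)$. So $J(g_*)=v$ by
(\ref{id}), and the corresponding difference formula has error at most $v$ (take
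$\tau=1$ if $p=2$).

\smallskip\noindent\emph{Proof of (i).}
For the B-spline with nodes $y_0<\dots<y_n$ in $I$,
\[
J(g)=\int\phi g+n!\sum_k\prod_{i\ne k}|y_k-y_i|^{-1}.
\]
The first term is convex in the nodes because $\phi$ is convex, and each product
is log-convex. Nodes in $I$ close to $(z_k)$ lie in $[-1,1]$, so $(z_k)$ is a
local minimum. Therefore $J\ge v$ for all B-splines.

A least-squares estimator has the form $\int Y\,dQ$ with $dQ=P\,dw$, where $P$ is
an orthogonal polynomial of degree $n$. Take $F^{(n)}=\phi$ and
$W=\operatorname{sgn}P$. The error is at least
\begin{equation}\label{val}
\int(F+\operatorname{sgn}P)\,dQ .
\end{equation}
By Richter's theorem \cite{Richter}, finitely many integrals against a positive
measure can be reproduced by a positive measure with finite support. We apply it
to $|Q|$ on $I\cap\{P\ne0\}$. This makes $Q$ finitely supported, while keeping
the sign of $P$, the moments up to order $n$ and the value (\ref{val}).

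The measures on this finite set with these moments and with $P\,dQ\ge0$ form a
polytope, which is bounded because $\int|P|\,d|Q|=\int P\,dQ$ is fixed. So
(\ref{val}) is smallest at a vertex, which has at most $n+1$ atoms. The moments
force this vertex to be $n!$ times a divided difference. There (\ref{val}) is the
value of $J$ on a B-spline, which is at least $v$.

\smallskip\noindent\emph{Proof of (ii) for $n\le4$.}
By mollification it is enough to bound $J(g)$ for smooth $g$ supported in the
interior of $I$. Suppose that $|U|\le1$ and $U^{(n)}\le T^{(n)}$ there, in the
sense of distributions. Then
\[
J(g)-v=\int T^{(n)}g+N(g)\ge\int U\,dQ_g+N(g)\ge0 .
\]
To construct $U$, take $U=T$ on $[z_0,z_n]$. We only have to define $U$ to the
right of $z_n$, since for $p=2$ we can then put $U(-z)=(-1)^nU(z)$.

The point $z_n$ is the largest zero of $T'$. So all derivatives of $T$ of
positive order are nonnegative on $[z_n,\infty)$. Also $T(z_n)=-1$ and
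$T''(z_n)=2d$, where $d=m^2/(2\sin^2(\pi/m))$.

For $n\le3$, take $U=-1$ on $[z_n,\infty)$. Then $U\in\mathcal{C}^1$ and $U''$
jumps downwards at $z_n$, so $U^{(n)}\le T^{(n)}$. For $n=4$, let
$s=(32/d)^{1/2}$ and
\[
U(z_n+t)=-1+d\,t^2(1-t/s)^2\qquad(0\le t\le s),
\]
continued with period $s$. Then $|U|\le1$, $U\in\mathcal{C}^2$, and all jumps of
$U'''$ are downwards. Between the jumps, $U^{(4)}=3d^2/4$. For $m=5$ this is less
than $982$, while $T^{(4)}(z_n)>1553$. For $m=6$ it equals $3888$, while
$T^{(4)}(z_n)=7488$. Thus $U^{(4)}\le T^{(4)}$.

\smallskip\noindent\emph{Proof of (ii) for $n\ge5$.}
Let $t=\cosh(2/m)-z_n$. Since $m\ge6$, we have
$0<t\le(2.02+\pi^2/2)/m^2<7/m^2$. Define a measure $R$ by
\[
\int Y\,dR=\tfrac65Y(z_n+1)-t^{1-n}Y(z_n+t)+\sum_{k=0}^nc_kY(z_k),
\]
where the $c_k$ are chosen so that $R$ annihilates the polynomials of degree at
most $n$. Its Peano kernel $r(z)=\frac1{(n-1)!}\int(y-z)_+^{n-1}dR(y)$ is
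supported in $[z_0,z_n+1]$, and it satisfies $(-1)^nr^{(n)}=R$ and $\int r=0$.
For $0\le s<1$,
\[
(n-1)!\,r(z_n+s)=\tfrac65(1-s)^{n-1}-(1-s/t)_+^{n-1}>0 .
\]
On $[z_0,z_1]$ both $r$ and $g_*$ are multiples of $(z-z_0)^{n-1}$. Hence, for
small $\eta>0$, the function $g_*+\eta r$ is a probability density, and the
masses at the $z_k$ keep their signs. By (\ref{id}),
\[
J(g_*+\eta r)-v=\eta\Bigl[\tfrac65\bigl(T(z_n+1)+1\bigr)-t^{1-n}(\cosh2-1)\Bigr].
\]
Now $T(z_n+1)<T_m(2)$, $T_6(2)=1351$, $T_7(2)=5042$, $T_{m+1}(2)\le4T_m(2)$ and
$\cosh2-1>2.7$. For $p=1$ we have $t<1/5$, and the bracket is less than
$1623\cdot4^{n-5}-1687\cdot5^{n-5}$. For $p=2$ we have $t<1/7$, and it is less
than $6052\cdot4^{n-5}-6482\cdot7^{n-5}$. Both numbers are negative. \qed
\end{proof}

\section{Optimal Time-Delay for Derivatives of High Order}\label{s4}

We now measure the gap that opens at $n=5$. The answer involves
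\[
\gamma(\rho)=\frac1{\pi\rho}\log\frac{1+\rho}{1-\rho}\quad(0<\rho<1),\qquad
\Phi(s)=\frac2\pi\int_0^s\frac{\arctan z}z\,dz .
\]
The function $\gamma$ increases from $\gamma(0):=2/\pi$ to $+\infty$. The
function $\Phi$ is analytic in the unit disc and in the right half-plane, and it
is continuous on the closed half-plane. For $\re s>0$,
\begin{equation}\label{phi1}
\Phi'(s)=\frac2\pi\int_0^1\frac{dt}{1+t^2s^2},\qquad\Phi(s)=\log s+\Phi(1/s).
\end{equation}
The second identity follows from $\arctan s+\arctan(1/s)=\pi/2$. By the first
one, $\Phi''<0$ on $(0,\infty)$ and $\Phi'$ decreases there from $2/\pi$ to $0$.
It also shows that $\operatorname{Im}\Phi'<0$ in the open first quadrant.
Together with the second identity, this gives
\begin{equation}\label{phi2}
\re\Phi(\sigma+i\omega)>\Phi(\sigma)>0\quad(\sigma>0,\ \omega\ne0),\qquad
\re\Phi(s)\ge\log^+|s| .
\end{equation}
Moreover $\re\Phi(s)-\log^+|s|$ is bounded in the half-plane, and
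\begin{equation}\label{phi3}
\re\Phi(i\omega)=\log^+|\omega|\quad(\omega\in\R),\qquad
\Phi'(i\omega)=\gamma(|\omega|)\quad(|\omega|<1).
\end{equation}

We shall use Bohman's inequality \cite{Bohman}: if the characteristic function of
a real random variable $X$ vanishes outside $[-\rho,\rho]$, then
$\mathbb{E}X^2\ge\pi^2/\rho^2$. We begin with the lower bounds.

\begin{lemma}\label{lower}
Every $g\in\K$ satisfies
\begin{equation}\label{bode}
N(g)\ge\Bigl(\frac{2n}{\pi\mu(g)}\Bigr)^n .
\end{equation}
Suppose that $g_n\in\K$, for $n$ in an infinite set, have $V(g_n)$ and $N(g_n)$
bounded. Then $\liminf V(g_n)\ge\pi^2$. If in addition $\mu(g_n)=\lambda n$ with
$\lambda$ fixed, then $\lambda=\gamma(\rho)$ for some $\rho\in(0,1)$, and
$\liminf V(g_n)\ge\pi^2/\rho^2$.
\end{lemma}

\begin{proof}
The Laplace transform $G$ of $g$ satisfies $|G(s)|\le\min(1,N(g)|s|^{-n})$ for
$\re s\ge0$. So $Ge^{n\Phi}$ is bounded there. By (\ref{phi3}) and the
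Phragm\'en--Lindel\"of principle,
\begin{equation}\label{pl}
|G(s)|\le\max(1,N(g))\,e^{-n\re\Phi(s)}\qquad(\re s\ge0).
\end{equation}
If $N(g)=1$, comparing the derivatives at $s=0^+$ gives $\mu(g)\ge2n/\pi$. A
dilation then gives (\ref{bode}).

Let $X_n$ have the density $g_n(\cdot+\mu(g_n))$. Pass to a subsequence along
which $V(g_n)$ tends to its lower limit and $X_n$ converges in law to some $X$.
Then $\mathbb{E}X^2\le\liminf V(g_n)$. By (\ref{pl}), the function
$\varphi(\omega)=\mathbb{E}e^{-i\omega X}$ vanishes for $|\omega|>1$. Bohman's
inequality gives the second claim.

Now let $\mu(g_n)=\lambda n$. Fix $a>0$ and $|\omega|<1$, and let
$s_n=a/n+i\omega$. The variables $X_n/n$ are at least $-\lambda$ and tend to $0$
in probability. Hence $\mathbb{E}e^{-s_nX_n}\to\varphi(\omega)$. On the other
hand, by (\ref{pl}) and (\ref{phi3}),
\[
\bigl|\mathbb{E}e^{-s_nX_n}\bigr|\le Ce^{a\lambda-n\re\Phi(s_n)}
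\longrightarrow Ce^{a(\lambda-\gamma(|\omega|))},
\]
with $C$ independent of $a$. Letting $a\to\infty$, we find $\varphi(\omega)=0$
whenever $\gamma(|\omega|)>\lambda$. Since $\varphi$ is continuous and
$\varphi(0)=1$, this forces $\lambda>2/\pi$. So $\lambda=\gamma(\rho)$, the
function $\varphi$ vanishes outside $[-\rho,\rho]$, and Bohman's inequality
applies again. \qed
\end{proof}

To approach these bounds we use the filter with transfer function $e^{-m\Phi}$,
where from now on $m=n+2$. With $s=\sigma+i\omega$ and $\sigma\ge0$, put
\[
H(u)=\frac1{2\pi}\int_\R e^{su-m\Phi(s)}\,d\omega,\qquad
\Lambda(\sigma)=\frac1{2\pi}\int_\R e^{-m\re\Phi(s)}\,d\omega .
\]
By (\ref{phi2}) and Cauchy's theorem, $H$ does not depend on $\sigma$. It is
real, it vanishes for $u\le0$, and its Laplace transform is $e^{-m\Phi}$. Taking
$\sigma=0$ shows that $H\in\mathcal{C}^n(\R)$ and
\begin{equation}\label{Hb}
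\|H^{(j)}\|_\infty\le1,\qquad\|H^{(j)}\|_2\le1\qquad(0\le j\le n).
\end{equation}
Clearly $|H(u)|\le e^{\sigma u}\Lambda(\sigma)$. The next lemma shows that $H$ is
positive, and comparable to this bound, on a long initial interval.

\begin{lemma}\label{saddle}
Let $\sigma_0>0$. For all large $m$, all $\sigma\ge\sigma_0$ and
$u=m\Phi'(\sigma)$, we have $H(u)\ge\frac12e^{\sigma u}\Lambda(\sigma)$.
\end{lemma}

\begin{proof}
Put $s=\sigma(1+iy)$ and $t=1/\sigma$. Then
\[
\frac{H(u)}{e^{\sigma u}\Lambda(\sigma)}
=\frac{\int e^{-m\psi_t(y)}\,dy}{\int e^{-m\re\psi_t(y)}\,dy},
\]
where, by (\ref{phi1}),
\begin{align*}
\psi_t(y)&=\Phi(s)-\Phi(\sigma)-iy\sigma\Phi'(\sigma)\\
&=\log(1+iy)-iy+\Phi\Bigl(\frac t{1+iy}\Bigr)-\Phi(t)+iyt\Phi'(t).
\end{align*}
The last expression is smooth for $(t,y)\in[0,1/\sigma_0]\times\R$. We have
$\psi_t(0)=\psi_t'(0)=0$. The number $\psi_t''(0)$ is positive: it equals
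$-\sigma^2\Phi''(\sigma)$ for $t>0$ and $1$ for $t=0$. By (\ref{phi2}),
$\re\psi_t(y)>0$ for $y\ne0$, and
$\re\psi_t(y)\ge\frac12\log(1+y^2)-\Phi(1/\sigma_0)$. By compactness there is
$c>0$ with $\re\psi_t(y)\ge c\log(1+y^2)$ for all $t$ and $y$.

Substitute $y=\xi/\sqrt m$. For $cm\ge1$ both integrands are bounded in modulus
by $1/(1+c\xi^2)$. For each $\xi$ both tend to $e^{-\psi_t''(0)\xi^2/2}$,
uniformly in $t$. So the quotient tends to $1$ uniformly in $t$. \qed
\end{proof}

We now choose an input for which this filter produces nearly Bohman's extremal
density. Lemma~\ref{saddle} allows us to remove the negative part of the output.

\begin{lemma}\label{upper}
Let $0<\rho<1$, $\lambda>\gamma(\rho)$ and $\eta>0$. For all large $n$ there is
$g\in\K$ with
\[
\mu(g)=\lambda n,\qquad V(g)\le\pi^2/\rho^2+\eta,\qquad N(g)\le\eta .
\]
\end{lemma}

\begin{proof}
Approximate $\cos(\pi\omega/\rho)$ in the Sobolev space
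$H_0^1(-\rho/2,\rho/2)$ by a real even test function. Let $b$ be the square of
its inverse Fourier transform, normalized to have integral $1$. Then $b$ is an
even Schwartz density, $b(0)>0$, and $\hat b$ is supported in $[-\rho,\rho]$. By
Plancherel's formula we may assume that its variance is less than
$\pi^2/\rho^2+\eta$. Choose $\kappa,\sigma_0>0$ so small that, with
$\chi(u)=b(\sigma_0u)$,
\begin{equation}\label{choice}
e^{6\sigma_0}\bigl(\gamma(\rho)+2\kappa\bigr)<\lambda,\qquad
e^{12\sigma_0}\,\frac{\int u^2b\chi}{\int b\chi}<\frac{\pi^2}{\rho^2}+\eta .
\end{equation}
Put $\tau=(\gamma(\rho)+2\kappa)m$ and $u_0=m\Phi'(\sigma_0)$. Below, $m$ is
large and the constants $C$ do not depend on $m$.

\smallskip\noindent\emph{Step 1: a causal approximation of $b(\cdot-\tau)$.}
Define
\[
a(u)=\frac1{2\pi}\int\hat b(\omega)\,e^{i\omega(u-\tau)+m\Phi(i\omega)}\,d\omega .
\]
This function is real, $\|a\|_2=\|b\|_2$, and $H*a=b(\cdot-\tau)$. By
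(\ref{phi3}), on $[-\rho,\rho]$ the exponent is $i\vartheta(\omega)$ with
$\vartheta$ real and
\[
\vartheta'(\omega)=u-\tau+m\gamma(|\omega|)\le u-2\kappa m,\qquad
|\vartheta''(\omega)|\le Cm .
\]
One integration by parts gives $|a(u)|\le C/(2\kappa m-u)$ for $u\le\kappa m$.
Let $a_1=a\mathbf{1}_{[\kappa m,\infty)}$, so that $\|a-a_1\|_2\le Cm^{-1/2}$.
The function $k=H*a_1$ vanishes on $(-\infty,0]$. By (\ref{Hb}),
\begin{equation}\label{kb}
\|k-b(\cdot-\tau)\|_\infty\le Cm^{-1/2},\qquad
\|k^{(j)}\|_\infty\le C\quad(0\le j\le n).
\end{equation}
For $\re s\ge\sigma_0$, the Laplace transform of $a_1$ is at most
$Ce^{-\sigma_0\kappa m}$ in modulus. The inversion formula gives
$|k(u)|\le Ce^{-\sigma_0\kappa m}e^{\sigma u}\Lambda(\sigma)$ for all
$\sigma\ge\sigma_0$. Each $u\in(0,u_0]$ equals $m\Phi'(\sigma)$ for one such
$\sigma$. So Lemma~\ref{saddle} yields
\begin{equation}\label{kH}
|k(u)|\le Ce^{-\sigma_0\kappa m}H(u)\qquad(0<u\le u_0).
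\end{equation}

\smallskip\noindent\emph{Step 2: a nonnegative step.}
Let
\[
S(u)=e^{m\Phi(2\sigma_0)}\int_0^ue^{-2\sigma_0t}H(t)\,dt .
\]
This function vanishes for $u\le0$, increases on $[0,u_0]$ by
Lemma~\ref{saddle}, and tends to $1$ at infinity. By (\ref{phi2}),
$\Lambda(\sigma_0)\le Ce^{-m\Phi(\sigma_0)}$. Using
$|H(t)|\le e^{\sigma_0t}\Lambda(\sigma_0)$, we obtain for $u\ge u_0$
\[
|1-S(u)|\le C\exp\Bigl(m\bigl[\Phi(2\sigma_0)-\Phi(\sigma_0)-\sigma_0\Phi'(\sigma_0)\bigr]\Bigr).
\]
The bracket is negative by strict concavity. Hence $0\le S\le2$ everywhere and
$S\ge1/2$ on $[u_0,\infty)$. Since $\Phi(2\sigma_0)\le2\sigma_0$, Leibniz' rule
and (\ref{Hb}) also give
\begin{equation}\label{Sb}
\|S^{(j)}\|_\infty\le Ce^{4\sigma_0n}\qquad(0\le j\le n).
\end{equation}

\smallskip\noindent\emph{Step 3: the density.}
Put
\[
g_0=\bigl[k+m^{-1/4}(H+4S)\bigr]\,\chi(\cdot-\tau).
\]
This function vanishes on $(-\infty,0]$. It is nonnegative on $(0,u_0]$ by
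(\ref{kH}). It is nonnegative on $[u_0,\infty)$, because there $H+4S\ge1$ and
$k\ge-Cm^{-1/2}$. By (\ref{kb}),
\[
|g_0(\tau+u)-b(u)\chi(u)|\le Cm^{-1/4}\chi(u).
\]
So $\int g_0\to\int b\chi$. After normalization, $g_0$ has mean $\tau+o(1)$ and
variance $\int u^2b\chi/\int b\chi+o(1)$.

The Fourier transform of $\chi$ is supported in $[-\sigma_0,\sigma_0]$, so
$\|\chi^{(j)}\|_1\le\sigma_0^j\|\chi\|_1$ by Bernstein's inequality. With
(\ref{Hb}), (\ref{kb}) and (\ref{Sb}), Leibniz' rule gives
\[
\|g_0^{(n)}\|_1\le Ce^{4\sigma_0n}(1+\sigma_0)^n\le Ce^{5\sigma_0n}.
\]
Normalize $g_0$ and dilate it by the factor $e^{6\sigma_0}$. Then
$N\le Ce^{-\sigma_0n}<\eta$. By (\ref{choice}), the mean is less than $\lambda n$
and the variance is less than $\pi^2/\rho^2+\eta$.

The derivatives of this density up to order $n$ decrease rapidly. For fixed $n$,
a distant smooth cut-off followed by normalization therefore makes the support
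compact and keeps the three strict inequalities. A translation to the right makes
the mean equal to $\lambda n$. \qed
\end{proof}

\begin{proposition}\label{large}
Let $M=\delta=1$. As $n\to\infty$,
\[
A_{n,1}\sim\frac{2n}\pi,\qquad A_{n,2}\to\frac{\pi^2}2 .
\]
For fixed $\lambda>0$, the minimax error without overshoot at time-delay
$\lambda n$ satisfies
\[
\begin{array}{ll}
\E_2(\lambda n)^{1/n}\to2/(\pi\lambda)&\text{if }\lambda<2/\pi,\\[3pt]
\E_2(\lambda n)\to\infty&\text{if }\lambda=2/\pi,\\[3pt]
\E_2(\lambda n)\to\pi^2/(2\rho^2)\qquad&\text{if }\lambda=\gamma(\rho),\ 0<\rho<1 .
\end{array}
\]
\end{proposition}

\begin{proof}
We use the formulae of Proposition~\ref{minimax}. Inequality (\ref{bode}) gives
$\E_2(\lambda n)\ge(2/(\pi\lambda))^n$ and, after minimizing over $\mu$,
$A_{n,1}\ge(n+1)(2/\pi)^{n/(n+1)}$. The other lower bounds follow by applying
Lemma~\ref{lower} to nearly optimal densities, along any subsequence on which the
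error is bounded.

For $\lambda=\gamma(\rho)$, apply Lemma~\ref{upper} with $\rho'<\rho$, and let
$\rho'\to\rho$ and $\eta\to0$. This gives
$\limsup\E_2(\lambda n)\le\pi^2/(2\rho^2)$. Letting $\rho\to1$ gives
$\limsup A_{n,2}\le\pi^2/2$.

For any $\lambda'>2/\pi$ and large $n$, the same lemma gives densities with mean
$\lambda'n$, bounded variance and $N\le1$. So $A_{n,1}\le\lambda'n+1$. If
$\lambda<2/\pi$, dilating them by $\lambda/\lambda'$ gives
$\E_2(\lambda n)\le C+(\lambda'/\lambda)^n$. We conclude by letting
$\lambda'\to2/\pi$. \qed
\end{proof}

We can now compare the Jacobi estimators with the optimum. For $M=\delta=1$, let
$J_{n,p}$ be the infimum of $\err_p(D,\tau)$ over the Jacobi estimators with
$q=0$, $\alpha,\beta>-1$ and $h>0$. As before, $\tau=0$ if $p=1$, and $\tau$ is
free if $p=2$.

\begin{corollary}\label{loss}
As $n\to\infty$,
\[
\frac{J_{n,1}}{A_{n,1}}\to\frac\pi e,\qquad
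\frac{J_{n,2}}{A_{n,2}}\sim\frac{2n}{(\pi e)^2}.
\]
The same holds for the infimum over all least-squares estimators.
\end{corollary}

\begin{proof}
Proposition~\ref{cheb} gives the lower bound $B_{n,p}$ for both infima. By
Stirling's formula, $B_{n,1}\sim2n/e$ and $B_{n,2}\sim n/e^2$. For
$\alpha=\beta=0$, the Rodrigues formula gives
\begin{equation}\label{leg}
\mu=\frac h2,\qquad V=\frac{h^2}{4(2n+3)},\qquad
N=\frac{(2n+1)!}{n!\,h^n}\int_0^1|P_n(t)|\,dt,
\end{equation}
where $P_n$ is the Legendre polynomial. For $h=4cn/e$ with $c>1$, we have
$N\to0$, $\mu=2cn/e$ and $V/2\sim c^2n/e^2$. Hence $J_{n,p}\sim B_{n,p}$, and
Proposition~\ref{large} gives the result. \qed
\end{proof}

Proposition~\ref{minimax} and (\ref{bode}) also show that
$\E_2(\tau)\ge\delta\,(2n/(\pi\tau))^n$ for all $n$, $M$, $\delta$ and $\tau>0$.
So an estimator without overshoot can reach the rate $\delta^{\frac2{n+2}}$ only
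with a time-delay of order at least $\delta^{\frac1{n+2}}$. This is the order of
the delay used in \cite{LGP} for $q=0$.

\section{Numerical Examples}\label{s5}

The values in this section come from closed formulae, not from simulations.
Table~\ref{tab} compares the optimal constants of Proposition~\ref{cheb} with
those of the Jacobi estimator for $\alpha=\beta=q=0$ and the best window,
computed from (\ref{leg}).

\begin{table}
\centering
\caption{Worst-case errors in units of $\Delta_p$.}\label{tab}
\setlength{\tabcolsep}{7pt}
\begin{tabular}{lcccc}
\hline
&$n=1$&$n=2$&$n=3$&$n=4$\\
\hline
Optimum without time-delay, $A_{n,1}$&2.00&2.88&3.72&4.54\\
Jacobi estimator, $p=1$&2.45&3.39&4.24&5.06\\
Optimum with time-delay, $A_{n,2}$&1.04&1.15&1.29&1.42\\
Jacobi estimator, $p=2$&1.15&1.28&1.42&1.56\\
\hline
\end{tabular}
\end{table}

The constants $A_{1,1}=2$, $A_{2,1}=24^{1/3}$ and $A_{1,2}=(9/8)^{1/3}$ coincide
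with the classical Landau--Kolmogorov constants (see \cite{Balazard}). In these
cases, forbidding overshoot costs nothing. In contrast, $A_{2,2}=(4/3)^{1/2}$
exceeds Kolmogorov's constant $(6/5)^{1/2}$.

To illustrate Proposition~\ref{eps}, let $n=1$, $p=2$ and $0<\varepsilon<1$.
Differentiate at $0$ the parabola that interpolates $Y$ at $0$, $h$ and
$h/\varepsilon$. This estimator has no time-delay and has overshoot
$\varepsilon$. Its error is at most
$Mh^2/(6\varepsilon)+2\delta/((1-\varepsilon)h)$, which for the best $h$ is
\[
3\bigl(6\varepsilon(1-\varepsilon)^2\bigr)^{-1/3}M^{1/3}\delta^{2/3}.
\]
The coefficient is $3.12$ for $\varepsilon=1/3$ and $7.71$ for
$\varepsilon=0.01$. By Proposition~\ref{eps}, no estimator without time-delay
avoids the growth $\varepsilon^{-1/3}$.

Finally, the Jacobi estimators in the proof of Corollary~\ref{loss} have a delay
close to $2n/e$ and, for $p=2$, an error close to $n/e^2$. The equation
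$\gamma(\rho)=2/e$ gives $\rho\approx0.60$. So at the delay $2n/e$ the optimal
error stays bounded and tends to about $13.7$. This gain is asymptotic: our
construction gives no explicit threshold for $n$, and we have not determined the
individual constants $A_{n,p}$ for $n\ge5$.

\end{document}
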